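# The Limits of Rule Refinement for Modal Tableau Calculi

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rule refinement lowers the branching factor of tableau rules generated from a first-order semantics, and changing the semantics can permit further refinements. We determine how far these methods can go for consistent normal modal logics. We consider labelled calculi with the usual Boolean rules, arbitrary first-order frame rules, and modal rules which decompose patterns of bounded height into signed subformulae, using separate Skolem symbols for each pattern. A logic has such a calculus that branches only at disjunctions if and only if it is valid in all reduced powers of its canonical frame. For a Sahlqvist axiom this holds exactly when its frame condition is equivalent to a Horn sentence. Among the continuum of consistent normal extensions of S4 it holds for exactly six.

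## 1 Introduction

Labelled tableau calculi are available for a wide range of logics, and much of the cost of running them comes from case distinctions. The tableau synthesis framework of Schmidt and Tishkovsky [14] generates such a calculus from a first-order specification of the semantics. The generated rules often branch more than necessary, so they are then *refined*: conclusions are turned into premises.

Tishkovsky and Schmidt [15, 16] give two ways of doing this without losing completeness. Atomic refinement moves negated atoms into the premises. If a rule cannot be refined, one may alter the semantic specification and try again. For S4 all branching outside the disjunction rule disappears. For their main example, the logic $K_m(\neg)$, a branching modal rule remains.

These methods give upper bounds only. When branching remains, they do not say whether it belongs to the logic or to the chosen specification. Another specification could use different frames, auxiliary predicates and functions, or a different truth condition for the box.

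In this paper we determine the least attainable branching factor of the non-Boolean rules, for every consistent normal modal logic $L$. We work with *standard* calculi. Their vocabulary and frame rules are arbitrary. Their modal rules decompose patterns of bounded height into signed subformulae, each pattern having its own Skolem symbols. The class is closed under refinement of frame and modal rules. We prove the following.

- If $L$ has a standard calculus, the least branching factor is 1 or 2. It is 1 exactly when $L$ is valid in all reduced powers of its canonical frame. The optimum is always attained by atomic refinement of a Kripke specification.
- For a logic axiomatised by a Sahlqvist formula, the factor is 1 exactly when the corresponding frame condition is equivalent to a Horn sentence.
- Above S4, the factor is 1 only for S4, S4.1, S4.2, S4.1.2, S5 and Triv.

The criterion has the same shape as Goldblatt's characterisation of first-order complete logics by ultrapowers [9], and our proof builds on Fine's use of saturated models [7].

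Section 2 introduces the logics, Section 3 the calculi, and Section 4 the refinements. Section 5 states the general criterion. Sections 6 and 7 treat Sahlqvist logics and extensions of S4. Related work is discussed in Section 8. The proofs are in the Appendix.

## 2 The logics

Formulae are built from countably infinitely many propositional letters by $\neg$, $\vee$ and boxes $[a]$, where $a$ ranges over a countable set of indices. The other connectives, including $\langle a\rangle$, are abbreviations. A *logic* is a consistent normal modal logic. Its *canonical frame* $F_L$ consists of the maximal $L$-consistent sets, with $uR_av$ iff $\{\chi \mid [a]\chi\in u\}\subseteq v$. An *$L$-frame* is a Kripke frame validating $L$. For other standard notions see [3, 4].

Let $D$ be a proper filter on a set $I$. A property holds for *almost all* $i$ if the set of those $i$ which have it belongs to $D$. The *reduced product* $\prod_i G_i/D$ consists of the sequences $(u_i)_{i\in I}$ modulo equality for almost all $i$. Functions act coordinatewise, and a relation holds if it holds for almost all $i$. If all factors coincide, this is a *reduced power*. Direct products and ultraproducts are the cases where $D=\{I\}$ and where $D$ is an ultrafilter.

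A *Horn clause* has at most one positive literal. A *Horn sentence* is a conjunction of Horn clauses under an arbitrary quantifier prefix.

Our first running example is $K_m(\neg)$ [15]. Its indices are built from $a_1,\dots,a_m$ by negation, and $R_{\neg\alpha}$ is the complement of $R_\alpha$. The other examples are extensions of S4, for which we use the axioms

$$\mathsf M:\ \Box\Diamond p\to\Diamond\Box p,\qquad \mathsf G:\ \Diamond\Box p\to\Box\Diamond p,\qquad \mathsf B:\ p\to\Box\Diamond p .$$

Since $\mathsf B$ implies $\mathsf G$ over S4, these axioms give six logics. Each is decidable and is determined by its finite rooted frames [4].

| Logic | Axioms over S4 | Finite rooted frames |
|---|---|---|
| S4 | none | all preorders |
| S4.1 | $\mathsf M$ | all final clusters are singletons |
| S4.2 | $\mathsf G$ | one final cluster |
| S4.1.2 | $\mathsf M,\mathsf G$ | one final cluster, a singleton |
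| S5 | $\mathsf B$ | a single cluster |
| Triv | $\mathsf M,\mathsf B$ | a single point |

## 3 Tableau calculi

As in [14], the tableau language is first-order, with a sort of formulae and a domain sort. Connectives are function symbols of the formula sort, and propositional letters are constants. Within rules, $p$ and $q$ are variables of this sort. The atom $\nu(\psi,t)$ says that $\psi$ holds at $t$.

The domain sort carries an arbitrary signature $\Sigma$ including equality $\approx$. There are also *Skolem symbols*, which take formula and domain arguments and return domain elements. A *domain literal* is a literal whose predicate is in $\Sigma$.

A *signed formula* is $+\psi$ or $-\psi$. We write $\nu(+\psi,t)$ for $\nu(\psi,t)$ and $\nu(-\psi,t)$ for $\neg\nu(\psi,t)$, and call these *formula literals*. We put $|{+\psi}|=\psi$ and $|{-\psi}|=\neg\psi$. The *signed subformulae* of a signed formula include the formula itself. The sign changes below $\neg$ and is kept below $\vee$ and $[a]$.

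A *rule* has the form $X_0/X_1\mid\dots\mid X_n$, where the $X_j$ are finite sets of literals. The members of $X_0$ are its premises, and $X_1,\dots,X_n$ are its denominators. If $n=0$ it is a closure rule. A tableau for $\varphi$ starts with $\nu(\varphi,o)$ for a fresh constant $o$ and grows by applying arbitrary ground instances of rules. It is *closed* if it is finite and a closure rule has been applied on every branch.

We distinguish three kinds of rules. The *basic rules* are

$$\frac{\nu(\neg p,x)}{\neg\nu(p,x)}\qquad \frac{\neg\nu(\neg p,x)}{\nu(p,x)}\qquad \frac{\nu(p\vee q,x)}{\nu(p,x)\mid\nu(q,x)}\qquad \frac{\neg\nu(p\vee q,x)}{\neg\nu(p,x),\ \neg\nu(q,x)}$$

together with closure on complementary literals, reflexivity of $\approx$, and replacement of equal domain terms in literals.

A *frame rule* is any rule written with domain variables and symbols of $\Sigma$ only.

A *modal rule* has a principal premise $\nu(A,x)$. Its *pattern* $A$ is a signed formula in variables $\bar p$ which contains a box. The rule may have any domain literals as premises and conclusions, and satisfies two conditions.

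- **(M1)** Every formula literal in a denominator is $\nu(C,t)$ for a signed subformula $C$ of $A$. Every non-principal formula literal among the premises is the complement of such a literal.
- **(M2)** Every Skolem symbol $f$ in the rule is reserved for the pattern $A$ and occurs only in the form $f(\bar p,x,\bar t)$.

A *standard calculus* consists of the basic rules, any set of frame rules, and any set of modal rules whose patterns have bounded height. A *model* of a calculus is a two-sorted structure in which all its rules, read as universal sentences, are true. We say that $T$ is a *calculus for $L$* if

1. every $L$-consistent formula holds at some point of some model of $T$, and
2. every $L$-inconsistent formula has a closed $T$-tableau.

The first condition is soundness in its usual semantic form. The second is completeness. We do not require the stronger property of *constructive completeness* [14], which says that every fully expanded open branch is true in its own term model.

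The framework generates standard calculi from the following specifications. The Boolean connectives have their usual definitions, and the background theory speaks only about the domain. The other sentences have the form $\forall x\,(\nu(A,x)\to\theta)$, with patterns $A$ of bounded height. Here $\theta$ is built by $\wedge,\vee,\forall,\exists$ from domain literals and literals for signed subformulae of $A$. Skolemising with fresh symbols gives (M2).

In particular, any first-order truth condition for $[a]p$ in which $p$ occurs only positively is allowed. A standard calculus need not have an accessibility relation.

## 4 Existing refinements

*Rule refinement* [14] replaces $X_0/X_1\mid\dots\mid X_n$ by the rules

$$X_0\cup\{{\sim}\lambda\}\;/\;X_2\mid\dots\mid X_n\qquad(\lambda\in X_1),$$

where ${\sim}\lambda$ is the complement of $\lambda$. It turns frame rules into frame rules and modal rules into modal rules. It leaves the models unchanged, but may destroy completeness.

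*Atomic refinement* [15] gives the following calculi. Let $\Theta$ be a countable set of clauses in a signature containing the relations $R_a$. The calculus $T(\Theta)$ has the basic rules, the modal rules

$$\frac{\nu([a]p,x),\ R_a(x,y)}{\nu(p,y)}\qquad\qquad\frac{\neg\nu([a]p,x)}{R_a(x,f_a(p,x)),\ \neg\nu(p,f_a(p,x))}$$

and a frame rule $P_1,\dots,P_k/Q_1\mid\dots\mid Q_n$ for each clause $P_1\wedge\dots\wedge P_k\to Q_1\vee\dots\vee Q_n$ of $\Theta$, where the $P_j$ and $Q_j$ are atoms.

The *branching factor* of a calculus is the least $n\ge1$, possibly infinite, such that no frame or modal rule has more than $n$ denominators. Thus factor 1 means that only the disjunction rule branches. If $L$ has a standard calculus, let $b(L)$ be the least branching factor of one. This is a lower bound for every complete calculus obtained by choosing a specification of the kind above and refining its frame and modal rules.

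Some restriction on rules is needed for this question to have content. If rules could introduce arbitrary instances of axioms, every logic would have factor 1, because all its case distinctions could be passed to the disjunction rule.

## 5 The least branching factor

**Theorem 1.** *Let $L$ be a logic.*

1. *$L$ has a standard calculus iff $L$ is valid in all ultrapowers of $F_L$. In this case $b(L)\le2$.*
2. *$L$ has a standard calculus of branching factor 1 iff $L$ is valid in all reduced powers of $F_L$.*
3. *Whenever $b(L)$ is defined, it is attained by a constructively complete calculus $T(\Theta)$. If there are finitely many indices and $L$ is finitely axiomatisable, $\Theta$ can be chosen finite.*

So, within standard calculi, nothing is gained over atomic refinement by non-atomic refinements, by other truth conditions, or by giving up constructive completeness.

The main work is the lower bound. It uses the fact that formulae are terms of the tableau language. A saturated model of the calculus contains nonstandard formulae, and we use them to simulate each application of a modal rule separately in each coordinate of a reduced power.

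The theorem has a consequence which does not mention the canonical frame.

**Corollary 2.** *If $b(L)=1$, every reduced product of finite $L$-frames is an $L$-frame.*

For example, $b(\mathrm{S4.3})=2$, because the square of the two-element chain is not linear.

For $K_m(\neg)$, take a one-point frame in which $R_{a_1}$ is reflexive and another in which it is empty. In their product both $R_{a_1}$ and $R_{\neg a_1}$ are empty, so the theorem $[a_1]p\wedge[\neg a_1]p\to p$ fails. The refined calculus of [15], with its relation variables instantiated, is standard and has factor 2. Hence $b(K_m(\neg))=2$, and the branching factor of that calculus is optimal.

For serial logics the condition on signs can be relaxed.

**Theorem 3.** *Let $\langle a\rangle\top\in L$ for every index $a$. Suppose $L$ has a calculus of branching factor 1 which is standard except that the denominators of modal rules may contain subformulae of the pattern with either sign. Then $b(L)=1$.*

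Thus, for serial logics and refinements which move only domain literals, the truth conditions need not be positive.

## 6 Refinement for Sahlqvist frame conditions

Many logics are given by a Sahlqvist axiom, whose frame condition can be computed [3]. One might hope to remove branching by passing to a smaller class of frames with the same logic, or by adding auxiliary structure. Neither achieves more than rewriting the frame condition itself.

**Theorem 4.** *Let $L$ be a logic with finitely many indices, axiomatised by a Sahlqvist formula with first-order correspondent $\alpha$. Then $b(L)=1$ if $\alpha$ is logically equivalent to a Horn sentence, and $b(L)=2$ otherwise. If $\alpha$ is given as a universal sentence, it is decidable which case holds.*

This gives an automatic method which finds a calculus of factor 1 for such a logic whenever a standard one exists. Search for a first-order proof that $\alpha$ is equivalent to some Horn sentence, Skolemise that sentence, and apply atomic refinement. For general $\alpha$, the search need not stop when the answer is negative.

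## 7 Extensions of S4

Above S4 the criterion can be evaluated completely.

**Theorem 5.** *A consistent normal extension of S4 has a standard calculus of branching factor 1 iff it is one of S4, S4.1, S4.2, S4.1.2, S5 and Triv. Given a formula $\varphi$, it is decidable whether $\mathrm{S4}\oplus\varphi$ is one of these logics.*

No assumption of finite axiomatisability or Kripke completeness is made. By Theorem 3, the list stays the same if modal rules may produce subformulae of either sign.

The six calculi are the familiar ones. They use the two modal rules of Section 4 and the following frame rules.

| Axioms | Frame rules |
|---|---|
| S4 | $/R(x,x)$ and $R(x,y),R(y,z)/R(x,z)$ |
| $\mathsf M$ | $/R(x,m(x))$ and $R(m(x),y)/y\approx m(x)$ |
| $\mathsf G$ | $R(x,y),R(x,z)/R(y,g(x,y,z)),R(z,g(x,y,z))$ |
| $\mathsf B$ | $R(x,y)/R(y,x)$ |

That there are no others rests on a combinatorial fact: the reduced powers of the three-point fork already map p-morphically onto all finite rooted S4.1-frames.

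**Corollary 6.** *Let $\mathcal C$ be a non-empty class of preorders closed under arbitrary direct products. Its modal logic is one of the six logics of Theorem 5. Its intermediate logic is intuitionistic logic, the logic of weak excluded middle, or classical logic.*

This applies to every non-empty class of preorders defined by Horn sentences, with any quantifier prefixes and any auxiliary symbols.

## 8 Concluding remarks

The results of [14–16] give sufficient conditions for refining a given calculus. We have determined the best outcome over all standard calculi for a logic, and evaluated it for Sahlqvist logics and for all extensions of S4.

Several ingredients are known. Horn relational theories are the basis of the labelled systems of Basin, Matthews and Viganò [1]. Auxiliary predicates are used to turn first-order conditions into rules by Dyckhoff and Negri [6]. Our upper bounds combine these ideas with the Keisler–Galvin theorem [8, 10]. Goldblatt [9] shows that a logic is determined by an elementary class of Kripke frames iff it is valid in all ultrapowers of its canonical frame. Part 1 of Theorem 1 says that standard calculi reach exactly these logics.

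Michaliszyn and Otop [11] prove decidability for unimodal logics of universal Horn classes without equality. For preorders, Corollary 6 allows arbitrary Horn sentences and lists the resulting logics. Lemma 7 below is a standard fact about splittings [4, 12]. Finite powers of the fork occur in the study of chequered sets [2], and trees of clusters are used in [13] to obtain S4 and S4.1.2 as logics of submodel relations.

Both reflexivity and transitivity are needed for a finite list. The logics $\mathrm{K4}\oplus\Box^n\bot$ and $\mathrm{KT}\oplus(\Box^np\to\Box^{n+1}p)$, for $n\ge1$, all have Horn frame conditions.

We make no claim about termination or proof size. Calculi with analytic cut and specifications whose background theory mentions formulae also lie outside our results. It would be interesting to know which logics admit calculi in which cut on subformulae is the only branching rule.

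## Appendix: Proofs of theorems and statements

Besides compactness and the existence of $\omega$-saturated elementary extensions, we use the following classical facts [5, Chapters 4 and 6].

- **(F1)** Elementarily equivalent structures have isomorphic ultrapowers.
- **(F2)** Reduced products preserve elementary equivalence. A reduced product of reduced products is isomorphic to a reduced product of the original factors, and likewise for ultraproducts.
- **(F3)** A class closed under ultraproducts and elementary equivalence is axiomatisable.
- **(F4)** An axiomatisable class closed under reduced products is axiomatisable by Horn sentences. A sentence preserved under reduced products is equivalent to a Horn sentence [8, 10].
- **(F5)** A universal sentence preserved under binary direct products is equivalent to a universal Horn sentence.

### Upper bounds

**Lemma 1.** *Let $\Theta$ be a satisfiable countable set of clauses, and let $L$ be the logic of the frames underlying its models. Then $T(\Theta)$ is a constructively complete calculus for $L$.*

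*Proof.* This is the argument for atomic refinement in [15]. An $L$-consistent formula holds at a point of a Kripke model based on a model of $\Theta$. Interpreting $\nu$ as truth and $f_a$ as a choice of witnesses gives a model of $T(\Theta)$.

Now take a fully expanded open branch. Form the structure of ground domain terms modulo the equations on the branch. Let a domain atom or a letter be true exactly when the branch says so. By induction on formulae, all literals on the branch are true. Every clause of $\Theta$ holds, since true premises of its rule lie on the branch. So the frame validates $L$ and the input is $L$-consistent. By König's lemma, a fair derivation from an $L$-inconsistent formula therefore closes. ∎

**Lemma 2.** *Let $L$ be the logic of a non-empty class $\mathcal C$ of frames. If all ultraproducts of members of $\mathcal C$ validate $L$, then Lemma 1 applies to $L$ with some $\Theta$ whose clauses have at most two positive literals. If all reduced products validate $L$, then $\Theta$ can consist of Horn clauses. In both cases $\Theta$ can be finite if there are finitely many indices and $L$ is finitely axiomatisable.*

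*Proof.* Let $\mathcal E$ be the class of frames elementarily equivalent to an ultraproduct, respectively a reduced product, of members of $\mathcal C$. By (F1) and (F2), each member of $\mathcal E$ has an ultrapower validating $L$. A formula satisfiable in a frame is satisfiable in its ultrapowers. So all members of $\mathcal E$ validate $L$.

By (F2) and (F3), $\mathcal E$ is axiomatisable. In the second case (F2) and (F4) give Horn axioms. If $L$ is finitely axiomatisable, compactness yields finitely many of these sentences which entail the standard translations of the axioms of $L$. Their models validate $L$ and include $\mathcal C$, so we may keep just these sentences.

Skolemise and pass to clauses. Horn sentences give Horn clauses. In the first case, repeatedly replace a clause $\Gamma\to Q_1\vee\dots\vee Q_n$ with $n\ge3$ and variables $\bar x$ by
$$\Gamma\to Q_1\vee P(\bar x)\qquad\text{and}\qquad P(\bar x)\to Q_2\vee\dots\vee Q_n,$$
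where $P$ is new. These steps do not change the underlying frames. ∎

### Lower bounds

Fix a standard calculus $T$ for $L$ whose patterns have height at most $d$. For a model $X$ of $T$ and a domain element $b$, put
$$h(b)=\{\chi\mid X\models\nu(\chi,b)\},$$
where $\chi$ ranges over ordinary formulae.

The set $h(b)$ is maximal $L$-consistent. Indeed, by the basic rules it respects the Boolean connectives. No member has a closed tableau, since interpreting $o$ as $b$ gives a branch of true literals in every tableau for it. Conversely, by soundness and compactness, each point of $F_L$ equals $h(b)$ for some $b$ in some $\omega$-saturated model of $T$.

We first control which rules can apply. Given $\varphi$, form $\varphi^*$ by recursively replacing each occurrence of a subformula $[a]\psi$ with
$$\neg^{2d}[a]\neg^{2d}\bigl(\psi^*\vee\neg(q\vee\neg q)\bigr),$$
using a fresh letter $q$ for each occurrence. Then $\varphi^*$ and $\varphi$ are equivalent in all Kripke models. Let $S$ be the set of signed subformulae of $+\varphi^*$.

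**Lemma 3.** *Suppose an instance of a pattern $A$ of $T$ belongs to $S$. Then $A=A(p)$ has the form $\pm\neg^k[a]\neg^lp$. If this instance is $A(\psi)$, then for every signed subformula $C(p)$ of $A(p)$, the set $S$ contains $C(\psi)$ but not the same formula with the opposite sign.*

*Proof.* The pattern contains a box and has height at most $d$. Every box in $\varphi^*$ has $2d$ negations immediately above and below it. This gives the form of $A$, and shows that $\psi$ contains the formula $\neg(q\vee\neg q)$ belonging to that box. The latter occurs only once in $\varphi^*$. Hence the formula of $C(\psi)$ occurs only once, and so with only one sign. ∎

For such a pattern $A(p)$, let $B(p)$ be its signed subformula $+p$ or $-p$. Put $M=[a]$ if the box has sign $+$, and $M=\langle a\rangle$ otherwise. Then $|A(p)|$ is equivalent to $M|B(p)|$ in all Kripke models.

The signed subformulae of $A(p)$ which contain the box are equivalent to $A(p)$. The others are equivalent to $B(p)$. By the negation rules, these last equivalences hold in every model of $T$, for every element $p$ of the formula sort.

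**Lemma 4.** *Let $X$ be an $\omega$-saturated model of $T$ and $b$ a domain element. If $M=\langle a\rangle$, let also $w\in F_L$ be given with $h(b)R_aw$. There is an element $e$ of the formula sort such that $X\models\nu(A(e),b)$ and the following hold for all $c$.*

1. *If $M=[a]$, then $\nu(B(e),c)$ implies $h(b)R_ah(c)$, and $\nu(A(e),c)$ implies that every $R_a$-successor of $h(c)$ is an $R_a$-successor of $h(b)$.*
2. *If $M=\langle a\rangle$, then $\nu(B(e),c)$ implies $h(c)=w$, and $\nu(A(e),c)$ implies $h(c)R_aw$.*

*Proof.* Let $\Gamma=\{\chi\mid[a]\chi\in h(b)\}$ in the first case and $\Gamma=w$ in the second. Then $\Gamma$ is non-empty and closed under conjunction, and $M\chi\in h(b)$ for all $\chi\in\Gamma$. Consider the type in $p$ consisting of $\nu(A(p),b)$ and, for each $\chi\in\Gamma$,
$$\forall y\,(\nu(B(p),y)\to\nu(\chi,y)),\qquad \forall y\,(\nu(A(p),y)\to\nu(M\chi,y)).$$

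Given a finite part, let $\chi_0$ be the conjunction of the members of $\Gamma$ which it mentions. Take $p=\chi_0$ if $B(p)=+p$, and $p=\neg\chi_0$ otherwise. Then $|B(p)|$ and $|A(p)|$ are provably equivalent to $\chi_0$ and $M\chi_0$. This choice realises the finite part, because $M$ is monotone and each $h(y)$ is maximal $L$-consistent.

By saturation, some $e$ realises the whole type. Thus $\nu(B(e),c)$ implies $\Gamma\subseteq h(c)$, and $\nu(A(e),c)$ implies $\{M\chi\mid\chi\in\Gamma\}\subseteq h(c)$. Both claims follow from the definition of $F_L$. ∎

**Lemma 5.** *Let $D$ be a proper filter on $I$. If $T$ has branching factor 1, or $D$ is an ultrafilter, then $F_L^I/D$ validates $L$.*

*Proof.* Let $\varphi$ be true at $u=(u_i)/D$ in a Kripke model $N$ on $F_L^I/D$. We show that $\varphi^*$ has no closed tableau. By completeness, $\varphi$ is then $L$-consistent.

For each $i$ choose an $\omega$-saturated model $X_i$ of $T$ with a point $r_i$ such that $h(r_i)=u_i$. Let $X$ be the reduced product of their domain sorts, regarded as $\Sigma$-structures. Applying $h$ coordinatewise gives a map $h:X\to F_L^I/D$. Interpret $o$ as $(r_i)/D$.

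*Skolem symbols.* Consider a pattern $A(p)$, a formula $\psi$ with $A(\psi)\in S$, and $b\in X$ such that $|A(\psi)|$ is true at $h(b)$ in $N$. For each such triple, fix a representative $(b_i)$ of $b$ and choose elements $e_i$ as follows.

- If $M=[a]$, apply Lemma 4 to $X_i$ and $b_i$.
- If $M=\langle a\rangle$, first choose an $R_a$-successor $w=(w_i)/D$ of $h(b)$ at which $|B(\psi)|$ is true. For almost all $i$ we have $h(b_i)R_aw_i$, and we apply Lemma 4 with $w_i$. The remaining $e_i$ are arbitrary.

Then $X_i\models\nu(A(e_i),b_i)$ for almost all $i$. Moreover, for every signed subformula $C(p)$ of $A(p)$ and every $c=(c_i)/D$,

$$X_i\models\nu(C(e_i),c_i)\text{ for almost all }i\quad\Longrightarrow\quad N,h(c)\models|C(\psi)|.\tag{†}$$

It suffices to check (†) for $C=B$ and $C=A$. If $M=[a]$, Lemma 4 gives, respectively, that $h(c)$ is a successor of $h(b)$, or that all successors of $h(c)$ are successors of $h(b)$. In both cases we use that $[a]|B(\psi)|$ is true at $h(b)$. If $M=\langle a\rangle$, it gives, respectively, $h(c)=w$ or $h(c)R_aw$, and we use the choice of $w$.

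For each Skolem symbol $f$ reserved for $A$, put
$$f^X(\psi,b,\bar c)=\bigl(f^{X_i}(e_i,b_i,\bar c_i)\bigr)_{i\in I}/D .$$
By (M2) these definitions do not conflict. Choose all remaining values arbitrarily. Every ground domain term $t$ now has a value $t^X=(t_i)/D$.

*An open branch.* Let $H$ consist of

- the ground domain literals $\pm P(\bar t)$ such that $X_i\models\pm P(\bar t_i)$ for almost all $i$, and
- the ground literals $\nu(C,t)$ such that $C\in S$ and $|C|$ is true at $h(t^X)$ in $N$.

Then $\nu(\varphi^*,o)\in H$. We claim that every ground rule instance whose premises lie in $H$ has a denominator contained in $H$.

For the Boolean rules this follows from the truth conditions in $N$ and the definition of $S$. The set $H$ has no complementary pair, since $D$ is proper. An equation lies in $H$ exactly when its sides have the same value, and membership in $H$ depends only on the values of domain terms. This settles the basic rules.

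The terms of a frame rule are evaluated coordinatewise. Its finitely many premises therefore hold together for almost all $i$. For each such $i$, some denominator holds in $X_i$. In particular, the rule has a denominator. If it has only one, or if $D$ is an ultrafilter, a single denominator holds for almost all $i$. That denominator is contained in $H$.

Finally, take an instance of a modal rule. By Lemma 3 its principal premise is $\nu(A(\psi),t)$, with $A$ of the form described there. By Lemma 3 and (M1), it has no other formula literal as a premise. Let $b=t^X$, take the $e_i$ chosen for $(A,\psi,b)$, and let $\bar c$ be the values of the terms substituted for the other domain variables $\bar y$.

Consider the same rule in $X_i$ under the assignment $p\mapsto e_i$, $x\mapsto b_i$, $\bar y\mapsto\bar c_i$. By (M2) and induction on terms, the value in $X$ of each domain term of the instance is the class of the corresponding values in the $X_i$. So all premises hold for almost all $i$. As before, a single denominator holds for almost all $i$. Its domain literals lie in $H$ by definition, and its formula literals lie in $H$ by (M1) and (†). This proves the claim.

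By induction, every finite tableau for $\varphi^*$ has a branch contained in $H$. No closure rule applies to such a branch. ∎

**Proof of Theorem 1.** Lemma 5 gives necessity in parts 1 and 2. Conversely, if $L$ is valid in all ultrapowers of $F_L$, then it is valid in $F_L$ and hence is the logic of $F_L$. Lemma 2 with $\mathcal C=\{F_L\}$ now gives sufficiency, the bound $b(L)\le2$, and part 3. ∎

**Proof of Corollary 2.** Name the points of a finite $L$-frame by distinct letters. Sending each point to its theory embeds the frame as a generated subframe of $F_L$, since finite models are modally saturated. A reduced product of generated subframes of $F_L$ is a generated subframe of a reduced power of $F_L$. Apply Theorem 1. ∎

**Proof of Theorem 3.** Repeat the proof of Lemma 5 with one more coordinate $*$, where $X_*$ is any model of $T$. Form $X$ using the filter $\{J\cup\{*\}\mid J\in D\}$, and let $h$ ignore the new coordinate.

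Always choose $e_*\in\{\top,\neg\top\}$ so that $|B(e_*)|$ is equivalent to $\top$. By seriality, $|A(e_*)|\in L$. So $\nu(C(e_*),c)$ holds at every point of $X_*$ for every signed subformula $C$ of $A$. In particular, the principal premise holds in the new coordinate.

If the premises of a modal rule instance lie in $H$, its only denominator therefore holds in $X_*$. Hence that denominator contains no formula literal of the opposite sign, and the argument of Lemma 5 applies unchanged. So $L$ is valid in all reduced powers of $F_L$, and Theorem 1 gives $b(L)=1$. ∎

### Sahlqvist logics

**Proof of Theorem 4.** By Sahlqvist's theorem [3], $L$ is the logic of the models of $\alpha$. Lemma 2 gives $b(L)\le2$. It gives $b(L)=1$ if $\alpha$ is equivalent to a Horn sentence, since Horn sentences are preserved under reduced products.

Suppose $b(L)=1$. By (F4), it suffices to show that every reduced product $G=\prod_iG_i/D$ of $L$-frames is an $L$-frame.

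The negation of a Sahlqvist formula is equivalent to a disjunction of formulae built from constants, boxed atoms and negative formulae by conjunctions and diamonds. Suppose one such disjunct $\gamma$ is true at $x$ in $G$ under some valuation. Choose witnesses for these diamonds. Each occurrence $[s_k]p_k$ of a boxed atom, where $s_k$ is a possibly empty sequence of indices, is then required to hold at a point $y_k$. Let $Y_k$ be the set of points reached from $y_k$ along $s_k$.

Shrink the value of each letter $p$ to $\bigcup\{Y_k\mid p_k=p\}$. The boxed atoms and negative formulae remain true, so $\gamma$ remains true at $x$. Let $\gamma'$ result from substituting $\bigvee\{q_k\mid p_k=p\}$ for each $p$, with new letters $q_k$. Then $\neg\gamma'\in L$, but $\gamma'$ is true at $x$ when each $q_k$ denotes $Y_k$.

Paths of a fixed finite length can be chosen coordinatewise. So $Y_k$ is the reduced product of the sets $Y_{k,i}$ reached from $y_{k,i}$ along $s_k$. Let $N_i$ be a model on $G_i$ in which $q_k$ denotes $Y_{k,i}$. Then $\gamma'$ is true at $x$ in $\prod_iN_i/D$.

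Let $u_i$ be the theory of $x_i$ in $N_i$. It is a point of the canonical model $N_L$. The pointed models $(N_i,x_i)$ and $(N_L,u_i)$ are modally equivalent. For every $n$, they are therefore $n$-bisimilar with respect to the finitely many letters of $\gamma'$ [3, Section 2.3]. By playing the bisimulation game coordinatewise, their reduced products are $n$-bisimilar too. So $\gamma'$ is true at $(u_i)/D$ in $N_L^I/D$, contradicting Theorem 1.

Finally, let $\alpha$ be universal with $n$ variables. By (F5), we need only decide whether it is preserved under binary products. If it fails at an $n$-tuple in a product of two of its models, it also fails in the product of the two subframes formed by the coordinates of that tuple. These subframes satisfy $\alpha$. So it suffices to test factors with at most $n$ points. ∎

### Extensions of S4

Let $\mathbf V$ be the partial order with root $0$ and two maximal points $1,2$. Let $\mathbf C$ be the two-element chain and $\mathbf K$ the two-element cluster. *Image* means image under a surjective p-morphism. Two points are *compatible* if they have a common upper bound.

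**Lemma 6.** *Every finite rooted S4.1-frame is an image of a reduced power of $\mathbf V$. Every finite rooted S4.1.2-frame is an image of a reduced power of $\mathbf C$.*

*Proof.* Let $W$ be $\mathbf V^\omega$ modulo the cofinite filter. It is a partial order with a non-maximal least element. A point $w$ is maximal iff $w(n)=0$ for only finitely many $n$. We claim:

(∗) *If $w$ is not maximal and $u_1,\dots,u_k\not\le w$, then some non-maximal $w'>w$ is incompatible with every $u_j$.*

The set $Z=\{n\mid w(n)=0\}$ is infinite, and so is each set $Z_j=\{n\mid 0\ne u_j(n)\ne w(n)\}$. If $Z_j\setminus Z$ is infinite, then $u_j$ is already incompatible with $w$. For the other $j$, choose infinite sets $Y_j\subseteq Z_j\cap Z$. Choose also infinite sets $Y,Y'\subseteq Z$. As only finitely many sets are involved, they can be taken pairwise disjoint. Put $w'(n)=3-u_j(n)$ on $Y_j$, $w'(n)=1$ on $Y$, and $w'(n)=w(n)$ elsewhere. This proves (∗).

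Let $W_0$ be a countable elementary substructure of $W$. It also satisfies (∗), which is a first-order scheme.

Let $G$ be a finite rooted S4.1-frame. By unravelling its partial order of clusters, we may assume that any two points of $G$ below a common point are comparable. Final clusters remain singletons. Call a finite partial map $g:W_0\to G$ *good* if

- it sends the least element to a root and maximal elements to final points,
- it is monotone, and
- it sends compatible elements to comparable points.

The map sending only the least element to a root is good. Good maps can be extended in two ways.

*Adding a given point $w$.* The points of $\operatorname{dom}g$ below $w$ are pairwise compatible. So one of them, $u_0$, has a value above the values of all the others.

If $w$ is not maximal, put $g(w)=g(u_0)$. Every point above $w$ is above $u_0$, and every point compatible with $w$ is compatible with $u_0$. So the extension is good.

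If $w$ is maximal, let $g(w)$ be a final point above $g(u_0)$. Every point compatible with $w$ lies below $w$, so again the extension is good.

*Adding a witness.* Let $g(w)\le t$ and $t\ne g(w)$. Then $g(w)$ is not final, so $w$ is not maximal. Apply (∗) to all points of $\operatorname{dom}g$ which are not below or equal to $w$. Each point of $\operatorname{dom}g$ is then either $\le w$ or incompatible with $w'$. So $w'$ is new, and putting $g(w')=t$ gives a good extension.

Enumerate $W_0$, adding each point and then its finitely many witnesses. The union of the resulting maps is a p-morphism. It is onto because its range contains a root.

By (F1), some ultrapower of $W_0$ is isomorphic to an ultrapower of $W$. By (F2), this is a reduced power of $\mathbf V$. By Łoś's theorem it maps p-morphically onto an ultrapower of $G$, which is isomorphic to $G$ because $G$ is finite. This proves the first assertion.

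For the second, let $G$ have a single final point $m$, and take a surjective p-morphism $g:\mathbf V^I/D\to G$. The frame $\mathbf C\times\mathbf C$ is $\mathbf V$ with a greatest element added. Hence $\mathbf V^I/D$ is a downward closed subset of $(\mathbf C\times\mathbf C)^I/D$. Extend $g$ by sending all other points to $m$. The extension is monotone. It satisfies the back condition at the old points because $g$ does, and at the new points because $m$ is final. By (F2), its domain is a reduced power of $\mathbf C$. ∎

**Lemma 7.** *Let $L\supseteq\mathrm{S4}$ be a logic. The reflexive point is an $L$-frame. Moreover, $\mathbf K$ is an $L$-frame iff $\mathsf M\notin L$, $\mathbf V$ is an $L$-frame iff $\mathsf G\notin L$, and $\mathbf C$ is an $L$-frame iff $\mathsf B\notin L$.*

*Proof.* Suppose a finite frame is an image of a generated subframe of $F_L$, with fibres defined by formulae in the canonical model. Then it validates $L$, because $L$ is closed under substitution. The constant map gives the reflexive point.

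Each of the three frames refutes its axiom. Conversely, take the submodel of the canonical model generated by a point $x$ refuting the axiom.

If $x\models\Box\Diamond p\wedge\Box\Diamond\neg p$, the fibres $p$ and $\neg p$ give $\mathbf K$.

If $x\models\Diamond\Box p\wedge\Diamond\Box\neg p$, put $\alpha=\Box\Diamond\Box p$ and $\beta=\Box\neg\alpha$. These define disjoint upward closed sets. A point outside $\beta$ sees an $\alpha$-point. A point outside $\alpha$ sees a point satisfying $\neg\Diamond\Box p$, and hence $\beta$. Since $\Box p$ implies $\alpha$ and $\Box\neg p$ implies $\beta$, the point $x$ sees both sets and so belongs to neither. The fibres $\neg\alpha\wedge\neg\beta$, $\alpha$ and $\beta$ give $\mathbf V$.

If $x\models p\wedge\Diamond\Box\neg p$, put $\alpha=\Box\neg p\vee\Box\Diamond p$. This defines an upward closed set which every point sees and which omits $x$. The fibres $\neg\alpha$ and $\alpha$ give $\mathbf C$. ∎

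**Proof of Theorem 5.** The six logics are determined by the Horn conditions displayed in Section 7. By Lemma 1 they have factor 1.

Conversely, let $L\supseteq\mathrm{S4}$ and $b(L)=1$. Let $L_0\subseteq L$ be S4 extended by those of $\mathsf M,\mathsf G,\mathsf B$ which belong to $L$. It is one of the six logics. We show that every finite rooted $L_0$-frame $G$ is an $L$-frame. The finite model property of $L_0$ then gives $L=L_0$.

First suppose all final clusters of $G$ are singletons. We use Lemmas 6 and 7 together with Corollary 2.

- If $\mathsf G\notin L$, then $\mathbf V$ is an $L$-frame, and $G$ is an image of a reduced power of $\mathbf V$.
- If $\mathsf G\in L$ and $\mathsf B\notin L$, then $\mathbf C$ is an $L$-frame. Here $G$ has a single final point, so it is an image of a reduced power of $\mathbf C$.
- If $\mathsf B\in L$, then $G$ is the reflexive point.

In each case $G$ is an $L$-frame.

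Now suppose $G$ has a final cluster with more than one point. Then $\mathsf M\notin L$, so $\mathbf K$ is an $L$-frame. The partial order $G'$ of clusters of $G$ is an image of $G$, and hence an $L_0$-frame. By the first case it is an $L$-frame. By Corollary 2, so is $G'\times\mathbf K^n$ for every $n\ge1$.

The frame $\mathbf K^n$ is a cluster with $2^n$ points. For large $n$, choose a surjection $\pi_c:\mathbf K^n\to c$ for each cluster $c$ of $G$. Then $(c,k)\mapsto\pi_c(k)$ is a p-morphism from $G'\times\mathbf K^n$ onto $G$. So $G$ is an $L$-frame.

For decidability, let $L=\mathrm{S4}\oplus\varphi$. By Lemma 7, $L$ is consistent iff the reflexive point validates $\varphi$. In that case, testing $\varphi$ on $\mathbf K$, $\mathbf V$ and $\mathbf C$ determines $L_0$. The logic $L$ is one of the six iff $\varphi\in L_0$, which is decidable. ∎

**Proof of Corollary 6.** For reflexive frames, the quotient map $\prod_iG_i\to\prod_iG_i/D$ is a surjective p-morphism. Indeed, if $u_iRv_i$ for almost all $i$, replace $v_i$ by $u_i$ in the other coordinates. Hence all reduced products of members of $\mathcal C$ validate its modal logic. Lemma 2 and Theorem 5 show that this logic is one of the six.

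Under the Gödel translation, S4 and S4.1 correspond to intuitionistic logic, S4.2 and S4.1.2 to the logic of weak excluded middle, and S5 and Triv to classical logic [4]. ∎
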